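\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Wills growth, H\"older regularity and metric entropy]
{Wills growth, H\"older regularity and metric entropy: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wills functional, metric entropy, Gaussian processes, H\"older continuity}
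\subjclass[2020]{60G15, 60G17, 52A05}

\begin{abstract}
Let $T$ be a compact Gaussian-bounded subset of a Hilbert space, with at least
two points. Dospolova, Germanskov and Zaporozhets proved that its Wills growth
exponent $\rho$, its entropy exponent $\eta$ and the critical H\"older exponent
$\alpha_H\in[0,1]$ of the isonormal process on $T$ are linked by
\[
\alpha_H=1-\frac{\eta}{2}=\frac{2-2\rho}{2-\rho}.
\]
We give a short self-contained proof. It is a cycle of three implications,
which rest on a convolution, on disjoint translates of a symmetric set, and on
the Cauchy--Schwarz inequality. It needs no Gaussian comparison principle, no
intrinsic volumes, and none of the theorems of Dudley, Sudakov and Fernique.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The isonormal process and metric entropy}

Fix a separable real Hilbert space $H$ and an \emph{isonormal process}
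$(X_t)_{t\in H}$, that is, a centered Gaussian process with
$\E X_sX_t=\la s,t\ra$. In all that follows, $T$ is a compact subset of $H$
with at least two points. One calls $T$ a \emph{GB-set} when $(X_t)_{t\in T}$
has a modification with almost surely bounded paths.

Since the work of Dudley~\cite{Dud67} and Sudakov~\cite{Sud71}, these paths have
been studied by means of covering numbers. We write $B(t,\eps)$ for the closed
ball with center $t$ and radius $\eps$, and $N(T,\eps)$ for the number of such
balls, centered in $T$, that are needed to cover $T$.

\subsection{The Wills functional}

A second measure of size comes from convex geometry. For a nonempty set
$S\subset H$ put
\[
W(S):=\sup_{A\subset S\text{ finite}}
\E\exp\Bigl(\max_{t\in A}\bigl[\sqrt{2\pi}\,X_t-\pi\|t\|^2\bigr]\Bigr).
\]
On convex bodies this is the sum of the intrinsic volumes, known as the
\emph{Wills functional}; see \cite{Wil73,Had75,Tsi85,Vit96}. For convex $T$,
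the order of growth of $r\mapsto W(rT)$ was investigated in~\cite{DGZ25}.
Mourtada~\cite{Mou25} developed the theory for nonconvex sets and identified
$W$, up to scaling, with Shtarkov's integral~\cite{Sht87} of the upper envelope
of a family of Gaussian densities. This is the description we shall use.

\subsection{Main results}

The \emph{Wills growth exponent} and the \emph{entropy exponent} of $T$ are
\[
\rho(T):=\limsup_{r\to\infty}\frac{\log\log W(rT)}{\log r},
\qquad
\eta(T):=\limsup_{\eps\to0}\frac{\log\log N(T,\eps)}{\log(1/\eps)}.
\]
The \emph{critical H\"older exponent} $\alpha_H(T)$ is the supremum of those
$\beta\in(0,1]$ for which $(X_t)_{t\in T}$ has a modification with almost surely
$\beta$-H\"older paths, and it is $0$ if there is no such $\beta$. Our purpose
is to give a simple proof of the main theorem of Dospolova, Germanskov and
Zaporozhets~\cite{DGZ26}.

\begin{theoremA}[{\cite[Theorem~A]{DGZ26}}]
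If $T\subset H$ is a compact GB-set with at least two points, then
\[
\alpha_H(T)=1-\frac{\eta(T)}2=\frac{2-2\rho(T)}{2-\rho(T)}.
\]
In particular,
\[
\eta(T)=\frac{2\rho(T)}{2-\rho(T)},\qquad \rho(T)=\frac{2\eta(T)}{2+\eta(T)}.
\]
\end{theoremA}

\begin{remark}
In~\cite{DGZ26} the supremum defining $\alpha_H(T)$ runs over all $\beta>0$.
For infinite $T$ this gives the same number. Indeed, there are then points
$s_k\ne t_k$ in $T$ with $\|s_k-t_k\|\to0$, and for $\beta>1$ the ratio
$|X_{s_k}-X_{t_k}|/\|s_k-t_k\|^\beta$ tends to infinity in probability. On a
finite set every function is H\"older of every order, so there the theorem has
to be read with the convention $\beta\le1$.
\end{remark}

We obtain Theorem~A from an equivalence at a fixed exponent, which is implicit
in~\cite{DGZ26}.

\begin{theoremB}
Let $T\subset H$ be compact with at least two points, let $0<\beta<1$, and put
\begin{equation}\label{eq:pq}
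p:=2-2\beta,\qquad q:=\frac{2-2\beta}{2-\beta}.
\end{equation}
Then each of the following properties implies the other two:
\begin{itemize}
\item[(W)] $\log W(rT)=O(r^q)$ as $r\to\infty$;
\item[(H)] $(X_t)_{t\in T}$ has a modification with almost surely
$\beta$-H\"older paths;
\item[(E)] $\log N(T,\eps)=O(\eps^{-p})$ as $\eps\to0$.
\end{itemize}
\end{theoremB}

We prove (W)$\Rightarrow$(H)$\Rightarrow$(E)$\Rightarrow$(W). For the first
implication, note that the Wills functional of the difference set $T-T$ is an
exponential moment of all the increments of $X$ at once. A convolution gives
\begin{equation}\label{eq:intro-difference}
W(T-T)\le W(\sqrt2\,T)^2,
\end{equation}
and Markov's inequality does the rest. For the second, the H\"older condition
makes the translates of a set of Gaussian measure at least $1/2$ disjoint, and
this limits their number. For the third, the Cauchy--Schwarz inequality gives
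\begin{equation}\label{eq:intro-doubling}
\log W(rT)\le\log N(T,\eps)+2\pi r^2\eps^2+\tfrac12\log W(2rT),
\end{equation}
and the last term can be absorbed because $q<1$.

To pass from Theorem~B to Theorem~A one also needs the classical facts that
$\eta\le2$ and $\rho\le1$ for GB-sets. We prove these too. The first is the
case $\beta=0$ of the second implication. The other then follows from Gaussian
concentration, whose short proof we include.

\subsection{Earlier work and organization of the paper}

The proof in~\cite{DGZ26} goes round the cycle in the opposite direction. It
derives (E) from (W) by Mourtada's comparison principle
\cite[Theorem~4.1]{Mou25}, and (H) from (E) by Dudley's theorem on the modulus
of continuity. It returns to (W) through local Gaussian widths, using
Fernique's integrability theorem, Sudakov's minoration and the
Chevet--McMullen inequality for intrinsic volumes. The other closely related
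result is \cite[Theorem~4.2]{Mou25}, which determines $\log W$ up to universal
constants in terms of covering numbers and local widths. None of these results
is used here. We also neither use nor reprove the two auxiliary inequalities
\cite[Theorems~3.3 and~3.8]{DGZ26}.

Several of our devices are borrowed. Splitting $W$ along a covering is an idea
of Vitale~\cite{Vit01}, also used in~\cite{DGZ26}, and Vitale~\cite{Vit96}
already derived tail bounds for suprema from $W$. The Wills functional of sums
and difference bodies is studied in \cite{AHY21} and
\cite[Section~5.2]{Mou25}. Inequality~\eqref{eq:intro-difference} can be deduced
from the comparison principle, and we do not claim it as new. Counting disjoint
translates is the method of Talagrand's proof of the dual Sudakov inequality
\cite[Section~3.3]{LT91}; see also~\cite{KL93}. Summing local entropy bounds
over dyadic scales is standard, and is done in \cite[Lemma~3.7]{DGZ26}. Pathak
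and Zhivotovskiy \cite[Sections~5.2 and~5.3]{PZ26} reach Sudakov's minoration
from a local bound without comparison inequalities. What we add is the direct
passage from (W) to (H), and the recursion~\eqref{eq:intro-doubling}, which
takes the place of chaining.

Section~\ref{sec:prelim} sets up the notation and records some elementary facts.
Section~\ref{sec:main} proves the three implications and then Theorems~A and~B.
Appendix~\ref{app:concentration} reproduces the Maurey--Pisier proof of Gaussian
concentration, which serves only for the bound $\rho\le1$.

\section{Preliminaries}\label{sec:prelim}

Finite sets are assumed nonempty. When finitely many vectors of $H$ are
involved, we identify a subspace containing them with $\R^d$ and write
$X_t=\la G,t\ra$. Here $G$ is a standard Gaussian vector in $\R^d$, with law
$\gamma$ and density $\varphi$.

\subsection{The integral form of the Wills functional}

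To remove the factors $2\pi$, put $F(S):=\log W(S/\sqrt{2\pi})$. Thus $F(S)$ is
the supremum of $F(A)$ over finite $A\subset S$, and (W) says that
$F(\lambda T)=O(\lambda^q)$ as $\lambda\to\infty$. Since
$\varphi(x-a)=\varphi(x)e^{\la x,a\ra-\|a\|^2/2}$, we have, for finite $A$,
\begin{equation}\label{eq:integral}
e^{F(A)}=\E\max_{a\in A}e^{X_a-\|a\|^2/2}
=\int_{\R^d}\max_{a\in A}\varphi(x-a)\,dx.
\end{equation}
The integral shows that $F$ is monotone and translation invariant, that $e^F$
is subadditive under unions, and that $0\le F(A)\le\log|A|$.

\begin{lemma}\label{lem:cover}
Let $A\subset T$ be finite and $\lambda,\eps>0$. There are a point $t_0\in T$
and a nonempty set $U\subset(A-t_0)\cap B(0,\eps)$ such that
\[
F(\lambda A)\le\log N(T,\eps)+\log\E\exp\Bigl(\lambda\max_{u\in U}X_u\Bigr).
\]
\end{lemma}

\begin{proof}
Cover $T$ by $N(T,\eps)$ balls of radius $\eps$ centered in $T$. By
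subadditivity, one of them, say $B(t_0,\eps)$, meets $A$ in a nonempty set $A_0$
with $F(\lambda A)\le\log N(T,\eps)+F(\lambda A_0)$. Put $U=A_0-t_0$, so that
$F(\lambda A_0)=F(\lambda U)$, and drop the quadratic term
in~\eqref{eq:integral}.
\end{proof}

\subsection{H\"older bounds on finite sets}

For $\beta=0$ we interpret (H) as the statement that $T$ is a GB-set, and we
keep (W) and (E) with the values $q=1$ and $p=2$ given by~\eqref{eq:pq}.

If (H) holds for some $\beta\in[0,1)$, then there is $L>0$ such that, for every
finite $A\subset T$,
\begin{equation}\label{eq:half}
\PP\bigl(|X_s-X_t|\le L\|s-t\|^\beta\text{ for all distinct }s,t\in A\bigr)
\ge\tfrac12.
\end{equation}
Otherwise, for each integer $k\ge1$ some finite set $A_k$ would
violate~\eqref{eq:half} with $L=k$. The supremum of $|X_s-X_t|/\|s-t\|^\beta$
over distinct points of the countable set $\bigcup_kA_k$ would then be infinite
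with probability at least $1/2$, contrary to (H).

\section{Main results}\label{sec:main}

In this section $p$ and $q$ are given by~\eqref{eq:pq}. Every step matches a
distance $\eps$ with a dilation $\lambda$ of order $\eps^{\beta-2}$. The
exponents come from the following identities:
\begin{equation}\label{eq:scale}
\text{if }\lambda=\eps^{\beta-2},\text{ then}\quad
\lambda\eps^2=\lambda^{q-1}=\eps^\beta
\quad\text{and}\quad
\lambda^2\eps^2=\lambda^q=\eps^{-p}.
\end{equation}

\subsection{From Wills growth to H\"older regularity}

\begin{lemma}\label{lem:difference}
For every finite $A\subset H$, the set $A-A=\{a-b:a,b\in A\}$ satisfies
$F(A-A)\le2F(\sqrt2\,A)$.
\end{lemma}

\begin{proof}
Let $\psi$ be the density of $G/\sqrt2$, and put $m(x)=\max_{a\in A}\psi(x-a)$.
Rescaling~\eqref{eq:integral} gives $\int m=e^{F(\sqrt2A)}$. Since $\psi$ is even
and $\psi*\psi=\varphi$, for all $a,b\in A$ we have
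\[
\varphi\bigl(x-(a-b)\bigr)=\int\psi(x+y-a)\,\psi(y-b)\,dy
\le\int m(x+y)\,m(y)\,dy.
\]
Take the maximum over $a,b$ and integrate in $x$.
\end{proof}

\begin{proposition}\label{prop:WH}
For $0<\beta<1$, \textup{(W)} implies \textup{(H)}.
\end{proposition}

\begin{proof}
Let $D$ be a countable dense subset of $T$. For integers $n\ge1$ put
\[
Z_n:=\sup_{s,t\in D}\Bigl[n(X_s-X_t)-\tfrac12n^2\|s-t\|^2\Bigr].
\]
Apply Lemma~\ref{lem:difference} to finite sets increasing to $nD$. By monotone
convergence and (W), there is $C>0$ such that, for all large $n$,
\[
\E e^{Z_n}\le e^{2F(\sqrt2\,nT)}\le e^{Cn^q},
\qquad\text{whence}\qquad
\PP\bigl(Z_n>(C+1)n^q\bigr)\le e^{-n^q}.
\]
By the Borel--Cantelli lemma, almost surely there is an integer $n_0\ge1$ such
that
\[
|X_s-X_t|\le\tfrac12n\|s-t\|^2+(C+1)n^{q-1}
\qquad\text{for all }s,t\in D\text{ and }n\ge n_0.
\]
Given $s,t\in D$ at distance $\eps>0$, choose
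$n=n_0+\lfloor\eps^{\beta-2}\rfloor$. Then
$\eps^{\beta-2}\le n\le n_0+\eps^{\beta-2}$. As $q<1$, \eqref{eq:scale} gives
\[
|X_s-X_t|\le n_0\eps^2+(C+2)\eps^\beta
\le\bigl(n_0(\diam T)^{2-\beta}+C+2\bigr)\eps^\beta.
\]
So almost every path is $\beta$-H\"older on $D$ and extends to a
$\beta$-H\"older function on $T$. The extension is a modification of $X$,
because $t\mapsto X_t$ is continuous in $L^2$.
\end{proof}

\subsection{From H\"older regularity to metric entropy}

\begin{proposition}\label{prop:HE}
For $0\le\beta<1$, \textup{(H)} implies \textup{(E)}.
\end{proposition}

\begin{proof}
Fix $t_0\in T$ and $\eps>0$. Let $A\subset T\cap B(t_0,2\eps)$ be a finite set
whose points are at mutual distances at least $\eps$. By~\eqref{eq:half}, the
symmetric set
\[
\Omega:=\bigl\{x\in\R^d:|\la x,a-b\ra|\le L\|a-b\|^\beta
\text{ for all distinct }a,b\in A\bigr\}
\]
has $\gamma(\Omega)\ge1/2$. Hence, for every $h\in\R^d$,
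\begin{equation}\label{eq:shift}
\gamma(\Omega+h)=e^{-\|h\|^2/2}\int_\Omega\cosh\la x,h\ra\,d\gamma(x)
\ge\tfrac12e^{-\|h\|^2/2}.
\end{equation}
Put $\lambda=3L\eps^{\beta-2}$. The sets $\Omega+\lambda(a-t_0)$, $a\in A$, are
pairwise disjoint. Indeed, if $x+\lambda a=y+\lambda b$ with $x,y\in\Omega$ and
$a\ne b$, then
\[
\lambda\|a-b\|^2=\la y-x,a-b\ra\le2L\|a-b\|^\beta,
\]
which would force $\lambda\le2L\eps^{\beta-2}$. The measures of these sets add up
to at most $1$, so \eqref{eq:shift} yields
\[
|A|\le2e^{2\lambda^2\eps^2}=2\exp\bigl(18L^2\eps^{-p}\bigr).
\]
If $A$ is maximal, the balls $B(a,\eps)$, $a\in A$, cover $T\cap B(t_0,2\eps)$.
Therefore
\[
\log N(T,\eps)-\log N(T,2\eps)\le\log2+18L^2\eps^{-p}.
\]
Both terms on the left vanish for $\eps\ge\diam T$. So the left side is at most
$C\eps^{-p}$ for all $\eps>0$, where $C=(\diam T)^p+18L^2$. Adding this bound at
the scales $\eps,2\eps,4\eps,\dots$ gives
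$\log N(T,\eps)\le C\eps^{-p}/(1-2^{-p})$.
\end{proof}

\subsection{From metric entropy to Wills growth}

\begin{lemma}\label{lem:doubling}
For every finite $A\subset T$ and all $\lambda,\eps>0$,
\[
F(\lambda A)\le\log N(T,\eps)+\lambda^2\eps^2+\tfrac12F(2\lambda A).
\]
\end{lemma}

\begin{proof}
Take $U$ from Lemma~\ref{lem:cover}. For $u\in U$ we have $\|u\|\le\eps$, and so
\[
\lambda X_u\le\lambda^2\eps^2
+\tfrac12\Bigl(X_{2\lambda u}-\tfrac12\|2\lambda u\|^2\Bigr).
\]
By~\eqref{eq:integral} and the inequality $\E\sqrt Y\le\sqrt{\E Y}$,
\[
\log\E\exp\Bigl(\lambda\max_{u\in U}X_u\Bigr)
\le\lambda^2\eps^2+\tfrac12F(2\lambda U).
\]
Finally, $F(2\lambda U)\le F(2\lambda A)$, since $U$ lies in a translate of $A$.
\end{proof}

\begin{proposition}\label{prop:EW}
For $0<\beta<1$, \textup{(E)} implies \textup{(W)}.
\end{proposition}

\begin{proof}
Choose $C$ with $\log N(T,\eps)\le C\eps^{-p}$ for $0<\eps\le1$, and fix a
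finite $A\subset T$. Lemma~\ref{lem:doubling}, with $\eps$ determined by
$\lambda=\eps^{\beta-2}$, and \eqref{eq:scale} give
\[
F(\lambda A)\le(C+1)\lambda^q+\tfrac12F(2\lambda A),\qquad\lambda\ge1.
\]
Thus $K:=\sup_{\lambda\ge1}\lambda^{-q}F(\lambda A)$ satisfies
$K\le C+1+2^{q-1}K$. Since $K\le\log|A|<\infty$ and $q<1$, it follows that
$K\le(C+1)/(1-2^{q-1})$. This bound does not depend on $A$, so
$F(\lambda T)=O(\lambda^q)$.
\end{proof}

\subsection{The identities between the exponents}

\begin{proof}[Proof of Theorem~B]
Combine Propositions~\ref{prop:WH}, \ref{prop:HE} and~\ref{prop:EW}.
\end{proof}

For Theorem~A we also need the ranges of the exponents. The upper bounds below
are well known; see \cite{Sud71} for $\eta$ and \cite{McM91,Vit96} for $\rho$.

\begin{lemma}\label{lem:range}
If $T$ is a GB-set, then $0\le\eta(T)\le2$ and $0\le\rho(T)\le1$.
\end{lemma}

\begin{proof}
Since $T$ contains two points $s\ne t$, we have $N(T,\eps)\ge2$ for small
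$\eps$. Also $F(\lambda T)\ge F(\{\lambda s,\lambda t\})\to\log2$ as
$\lambda\to\infty$, by~\eqref{eq:integral}. This proves the lower bounds.

Proposition~\ref{prop:HE} with $\beta=0$ gives $\log N(T,\eps)\le C\eps^{-2}$
for $0<\eps\le1$, so $\eta(T)\le2$. Next, let $A\subset T$ be finite and
$\lambda\ge1$, and take $t_0$ and $U$ from Lemma~\ref{lem:cover} with
$\eps=\lambda^{-1/2}$. The function $f(x)=\lambda\max_{u\in U}\la x,u\ra$ is
$\sqrt\lambda$-Lipschitz. By~\eqref{eq:half} for $\beta=0$ and the set
$A\cup\{t_0\}$, it satisfies $\PP(f(G)\le L\lambda)\ge1/2$. Gaussian
concentration (Lemma~\ref{lem:concentration}) now gives
\[
F(\lambda A)\le C\lambda+\log\E e^{f(G)}\le(C+L+\pi^2/8)\lambda+\log2.
\]
The right side does not depend on $A$, so $\rho(T)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~A]
Let $I$ be the set of $\beta\in(0,1)$ for which the equivalent properties of
Theorem~B hold. We claim that each of the numbers
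\[
\alpha_H(T),\qquad 1-\frac{\eta(T)}2,\qquad\frac{2-2\rho(T)}{2-\rho(T)}
\]
is a threshold for $I$: every smaller $\beta\in(0,1)$ belongs to $I$, and no
larger one does.

For the first number this follows from (H), as a H\"older function on a bounded
set is H\"older of every smaller order. For the second, (E) holds when
$p>\eta(T)$ and fails when $p<\eta(T)$. For the third, (W) holds when
$q>\rho(T)$ and fails when $q<\rho(T)$, and the map $\beta\mapsto q$ is a
decreasing involution of $[0,1]$, because $(2-\beta)(2-q)=2$.

By Lemma~\ref{lem:range} all three numbers lie in $[0,1]$, so each of them
equals $\sup(I\cup\{0\})$. Solving for $\eta(T)$ and $\rho(T)$ gives the
remaining two formulas.
\end{proof}

\appendix

\section{Gaussian concentration}\label{app:concentration}

The following argument is due to Maurey and Pisier~\cite{Pis86}.

\begin{lemma}\label{lem:concentration}
If $f\colon\R^d\to\R$ is $\sigma$-Lipschitz and $\PP(f(G)\le M)\ge1/2$, then
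\[
\E e^{f(G)}\le2\exp\bigl(M+\pi^2\sigma^2/8\bigr).
\]
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of $G$. Since $\E e^{-f(G')}\ge e^{-M}/2$, it is
enough to show that $\E e^{f(G)-f(G')}\le e^{\pi^2\sigma^2/8}$. For this we may
assume $f$ smooth, since its mollifications are $\sigma$-Lipschitz and converge
to it uniformly. For each $\theta$, the vector
$G_\theta=G\sin\theta+G'\cos\theta$ and its derivative $\dot G_\theta$ are
independent standard Gaussian vectors. We have
$f(G)-f(G')=\int_0^{\pi/2}\la\nabla f(G_\theta),\dot G_\theta\ra\,d\theta$.
Applying Jensen's inequality and then conditioning on $G_\theta$, we get
\[
\E e^{f(G)-f(G')}
\le\frac2\pi\int_0^{\pi/2}
\E\exp\Bigl(\frac\pi2\la\nabla f(G_\theta),\dot G_\theta\ra\Bigr)d\theta
\le e^{\pi^2\sigma^2/8}.\qedhere
\]
\end{proof}

\end{document}
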